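# The Cost of an Unknown Demand Curve When Buyers Do Not Arrive at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with unlimited supply posts a price to each of $n$ buyers and learns only whether it is accepted. For i.i.d. valuations, assumptions on the shape of the demand curve lower the regret from $n^{2/3}$ to about $\sqrt n$ or less. We ask what such assumptions are worth when the order of arrival is not random.

Suppose first that the demand curve of the whole population is known to lie in a class $\mathcal D$, and nothing is known about the order. We treat every class whose curves have density bounded below and whose near-optimal prices stay away from 0 and 1. Up to a constant factor and an additive $\sqrt n$, the minimax regret is $\inf_\varepsilon\{n\varepsilon+\sqrt{nN(\varepsilon)}\}$, where $N(\varepsilon)$ is the fractional covering number of the sets of $\varepsilon$-optimal prices. Linear demand with one unknown parameter therefore costs $\Theta(n^{3/5})$, and regular demand costs $\Theta(n^{2/3})$.

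We then show that, up to $n^{o(1)}$ factors, the only obstacle to $\sqrt n$ regret is a narrow "needle" in the revenue curve of some initial segment of the buyers. On every sequence of valuations, one strategy has regret $n^{o(1)}(\sqrt n+H)$, where $H$ is the greatest height of such a needle at the best price. For independent buyers this gives regret $n^{1/2+o(1)}$ in two cases: when every initial segment has regular demand, and when the overall revenue curve has a quadratic peak and the buyers follow a monotone hazard-rate trend.

## 1 Introduction

Much of the theory of learning to price assumes that early buyers are a fair sample of later ones. In many markets they are not: enthusiasts and bargain hunters may come first, and ordinary customers later. We study this issue in the posted-price model of Kleinberg and Leighton [17]. A seller who knows $n$ meets $n$ buyers in turn. She offers buyer $t$ a price $x_t\in[0,1]$, and is paid $x_t$ if the buyer's valuation $v_t\in[0,1]$ is at least $x_t$. She observes only whether the sale took place.

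Kleinberg and Leighton showed that, up to logarithmic factors, the regret against the best fixed price is $n^{2/3}$ for arbitrary valuations. It falls to $\sqrt n$ if the valuations are i.i.d. and the revenue curve has a unique, non-degenerate maximum. The second result makes two assumptions at once, one about shape and one about order. There are several reasons to separate them.

- A demand curve describes a population. A seller who knows it earns the same amount from the best fixed price in any order of arrival, so the benchmark does not depend on independence.
- Beliefs about the shape of demand often come from aggregate data, which do not say who comes early.
- Shape assumptions cannot simply be moved to individual buyers. The revenue from one buyer is a discontinuous function of the price, and averaging does not preserve the standard shape conditions.

For a demand curve $D(x)=\Pr(v\ge x)$, write $f_D(x)=xD(x)$. Let $x^*$ maximize $f_D$, and put $\Delta_D(x)=f_D(x^*)-f_D(x)$. We use three conditions on $D$.

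- It is *regular* if $1/D:[0,1]\to[1,\infty]$ is convex. This is Myerson's condition, in a form that needs no density.
- It is *curved* if $c_1(x-x^*)^2\le\Delta_D(x)\le c_2(x-x^*)^2$ for all $x$, with constants $c_1,c_2>0$. The hypothesis of [17] implies this.
- For $0<\kappa\le 1/4$, it is *$\kappa$-spread* if every interval $I\subseteq[0,1]$ has probability at least $\kappa|I|$, and $\Delta_D(x)\ge\kappa$ whenever $x\le\kappa$ or $x\ge1-\kappa$.

We consider three settings. Strategies may be randomized throughout.

**Arbitrary arrivals:** The valuations have any joint distribution, independent of the seller's random choices. The seller knows only that the population's curve $D(x)=\frac1n\sum_t\Pr(v_t\ge x)$ belongs to a class $\mathcal D$. Her regret is $nf_D(x^*)$ minus her expected revenue, and $R_n(\mathcal D)$ denotes its minimax value.

**Individual sequences:** Nothing is assumed, and $v_t$ may depend on $x_1,\dots,x_{t-1}$. The guarantee is stated in terms of the realized revenue curves $F_t(x)=x\cdot|\{s\le t:v_s\ge x\}|$.

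**Orderly arrivals:** The valuations are independent, with demand curves $D_1,\dots,D_n$. Shape conditions are placed on the running averages $\bar D_t=\frac1t\sum_{s\le t}D_s$.

Define
$$G_D(\varepsilon)=\{x:\Delta_D(x)\le\varepsilon\},\qquad N(\varepsilon)=\inf_\nu\,\sup_{D\in\mathcal D}\frac1{\nu(G_D(\varepsilon))},$$
where $\nu$ ranges over probability measures on $[0,1]$, and let
$$V_n(\mathcal D)=\inf_{\varepsilon>0}\Big\{n\varepsilon+\sqrt{nN(\varepsilon)}\Big\}.$$
We prove one theorem for each setting.

**Theorem 1.1.** *There is an absolute constant $C$ such that, for every nonempty class $\mathcal D$ of $\kappa$-spread demand curves and every $n\ge2$,*
$$\frac{\kappa^4}{256}V_n(\mathcal D)-\sqrt n\ \le\ R_n(\mathcal D)\ \le\ C\,V_n(\mathcal D).$$
*The lower bound holds even if the valuations are required to be a reordering of an i.i.d. sample from a curve in $\mathcal D$.*

For the linear curves $1-x/(2\theta)$ with $\theta\in[0.6,0.8]$, the theorem gives regret $\Theta(n^{3/5})$. In random order the same population costs only $O(\log n)$ [5]. For regular curves the theorem gives $\Theta(n^{2/3})$, the same order as with no assumption at all.

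The next theorem uses the *needle height* $h(F,\theta)$ of Definition 3.1. Roughly, this measures how much $F$ oscillates on a short interval around $\theta$, beyond what can be inferred by comparing the ends of the interval with more distant prices.

**Theorem 1.2.** *There is a strategy with the following property for all sufficiently large $n$. For any valuations, with probability at least $1-1/n$, its revenue is at least*
$$F_n(\theta)-\Lambda_n\Big(\sqrt n+\max_{t\le n}h(F_t,\theta)\Big)\qquad\text{for every }\theta\in[0,1],$$
*where $\Lambda_n=\exp\big(O((\log n)^{2/3}\log\log n)\big)=n^{o(1)}$.*

**Theorem 1.3.** *Suppose the valuations are independent and one of the following holds.*

1. *Every $\bar D_t$ is regular.*
2. *$\bar D_n$ is curved, with constants independent of $n$, and each ratio $\bar D_t/\bar D_n$ is monotone in the price on the set where $\bar D_n>0$.*

*Then the same strategy has expected regret at most $n^{1/2+o(1)}$ against the best fixed price in hindsight.*

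The ratios in case 2 are monotone whenever the buyers increase or decrease over time in the hazard-rate order. The trend may be of any size, and the individual curves need not be continuous. If the ratios are allowed a single turning point, regret $\Omega(n^{3/5})$ can again be forced (Proposition 4.2).

Theorem 1.1 says that information about the whole population is useful only for choosing a menu of prices in advance. Theorem 1.3 says that two standard shape assumptions regain their i.i.d. exponent once they constrain every initial segment of the buyers. The main technical step is Theorem 1.2.

We do not know whether $\Lambda_n$ can be made polylogarithmic. The strategy of Theorem 1.2 is meant to settle exponents and is not practical for moderate $n$. We also do not claim that it retains the $n^{2/3}$ bound on sequences with tall needles.

### 1.1 Related work

The model comes from [17], as do the idea of hiding a small bump in a flat revenue curve and the "almost every curve" form of lower bound used in Corollary 2.5. For i.i.d. regular valuations the optimal regret is $\tilde\Theta(\sqrt n)$ [20, 22]. The exponent $3/5$ is known to occur for i.i.d. valuations in two nonparametric classes: twice-smooth curves that may have many peaks [23], and curves satisfying only the lower quadratic bound [11]. Here it occurs in a one-parameter linear family and is caused by the order alone.

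The quantity $N(\varepsilon)$ is the fractional covering number of Chen et al. [9]. Its reciprocal is the generalized maximin volume of Hanneke and Wang [15]. Both papers use it to characterize learnability of stochastic bandit classes, and sampling a menu from $\nu$ is their idea. In that setting $N$ does not determine the complexity, which can lie anywhere between roughly $\log N$ and $N$ [15]. We show that it determines the regret, up to constants and an additive $\sqrt n$, when only the average reward function is constrained. Foster et al. [12] study a different adversarial problem, in which the model of each round belongs to a given class.

The closest predecessor of Theorem 1.2 is the adversarial zooming algorithm of Podimata and Slivkins [21]. It also refines a tree of intervals on top of Exp3.P, and it retains the worst-case guarantee. Its bound is governed by the size of the near-optimal sets. Even for i.i.d. buyers, that bound is $\tilde O(n^{3/5})$ for curved demand and $\tilde O(n^{2/3})$ for regular demand with a flat top.

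Adversarial bandit convex optimization attains $\tilde O(\sqrt n)$ regret [6, 7, 16], but requires convexity in every round. Cheng, Hatano and Takimoto [10] allow smooth convex losses to be perturbed within a global budget. Garber, Korcia and Levy [14] assume convexity only of the total loss, with full feedback and random order. Work on variation budgets, such as [4], competes with a moving optimum and obtains larger exponents.

Several of our tools are borrowed. Lemma 2.1 uses the potential underlying the algorithm of Audibert and Bubeck [2], with unequal treatment of actions in the spirit of Lattimore [18]. Lemma 3.2 combines the bonus of Exp3.P [3] with specialists indexed by starting times [1, 13]. Spending negative regret to pay for poor estimates or for restarts is an idea found in [7, 8, 16].

## 2 Arbitrary arrivals

Logarithms are natural. A demand curve is a nonincreasing, left-continuous function $D:[0,1]\to[0,1]$ with $D(0)=1$. Hence $f_D$ is upper semicontinuous and attains its maximum. We write $r_t(x)=x\mathbf 1\{v_t\ge x\}$.

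### 2.1 Upper bound

The seller draws a menu from $\nu$ and runs a bandit algorithm on it. To avoid losing a logarithm, she favors the prices drawn first.

**Lemma 2.1.** *Consider an adversarial bandit problem with rewards in $[0,1]$ fixed in advance, whose actions form $J$ blocks of size $K$. There is an algorithm whose expected regret against any action in block $j$ is at most $5j^4\sqrt{Kn}$.*

*Proof.* For an action $i$ in block $j$, put $\eta_i=1/(j\sqrt n)$ and $\pi_1(i)=j^{-6}/(KZ)$, where $Z=\sum_{j\le J}j^{-6}\in[1,2]$. Run mirror descent on the simplex from $\pi_1$, with potential $-2\sum_i\sqrt{\pi(i)}/\eta_i$. Use the importance-weighted estimates $\hat\ell_t\ge0$ of the losses, a loss being one minus the reward. The Bregman divergence is
$$\mathcal B(u,\pi)=\sum_i\frac{(\sqrt{u(i)}-\sqrt{\pi(i)})^2}{\eta_i\sqrt{\pi(i)}},$$
and the unprojected step satisfies $\tilde\pi_t(i)^{-1/2}=\pi_t(i)^{-1/2}+\eta_i\hat\ell_t(i)$.

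The basic inequality for mirror descent [19, Theorem 28.4] states that
$$\sum_t\langle\pi_t-u,\hat\ell_t\rangle\le\mathcal B(u,\pi_1)+\sum_t\mathcal B(\pi_t,\tilde\pi_t).$$
Substitution gives $\mathcal B(\pi_t,\tilde\pi_t)\le\sum_i\eta_i\pi_t(i)^{3/2}\hat\ell_t(i)^2$. The conditional expectation of this is at most $\sum_i\eta_i\sqrt{\pi_t(i)}\le(\sum_i\eta_i^2)^{1/2}$. Taking $u$ to be the point mass at $i$, the expected regret is at most
$$\frac1{\eta_i\sqrt{\pi_1(i)}}+\sum_k\frac{\sqrt{\pi_1(k)}}{\eta_k}+n\Big(\sum_k\eta_k^2\Big)^{1/2}\le(\sqrt2\,j^4+1.7+1.3)\sqrt{Kn}.\qquad\square$$

Fix $\varepsilon>0$ and put $K=\lceil2N(\varepsilon)\rceil$. Choose $\nu$ with $\nu(G_D(\varepsilon))\ge1/K$ for all $D\in\mathcal D$. Draw $J=\lceil\log n\rceil$ blocks of $K$ independent prices from $\nu$, and apply the lemma.

The first $j$ blocks all miss $G_D(\varepsilon)$ with probability at most $e^{-j}$. The menu is independent of the valuations, so a menu price in $G_D(\varepsilon)$ has expected total revenue at least $nf_D(x^*)-n\varepsilon$. Comparing with the first such price bounds the regret by
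$$n\varepsilon+5\sqrt{Kn}\sum_{j\ge1}j^4e^{1-j}+ne^{-J}=n\varepsilon+O\big(\sqrt{nN(\varepsilon)}\big).$$
This proves the upper bound of Theorem 1.1. It holds for every class, spread or not.

### 2.2 Lower bound

We split the population into an early group and a late group. The early group's revenue curve is flat, apart from a low bump on the near-optimal prices, so it reveals almost nothing about $D$. The bump is a truncated copy of the peak of $f_D$. Removing the early group therefore does not move the optimal price, and the seller cannot recover her losses from the late group.

Define a baseline curve, which does not depend on $D$, by
$$D_0(x)=\begin{cases}1-x/(2\kappa)&0\le x\le\kappa,\\ \kappa/(2x)&\kappa\le x\le1-\kappa,\\ (1-x)/(2(1-\kappa))&1-\kappa\le x\le1.\end{cases}$$
Its revenue curve is concave and takes its maximum value $\kappa/2$ throughout $W=[\kappa,1-\kappa]$. For a $\kappa$-spread curve $D$ and $0<\varepsilon\le\kappa/2$, put
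$$\lambda=\frac{\kappa^2}2,\qquad\varphi(x)=D_0(x)\big(1+(\varepsilon-\Delta_D(x))_+\big),\qquad\psi=\frac{D-\lambda\varphi}{1-\lambda}.$$
Note that $G_D(\varepsilon)$ lies in the interior of $W$, and that $\varphi=D_0$ outside $G_D(\varepsilon)$.

**Lemma 2.2.** *Both $\varphi$ and $\psi$ are demand curves, and $x^*$ is an optimal price for both. Outside $G_D(\varepsilon)$ we have $\Delta_\varphi\ge\kappa\varepsilon/2$.*

*Proof.* On $W$,
$$\varphi(x)=\frac\kappa2\max\Big\{\frac1x,\ D(x)+\frac{1+\varepsilon-f_D(x^*)}x\Big\}.$$
This is a maximum of two nonincreasing, left-continuous functions, and it equals $D_0$ at both ends of $W$. So $\varphi$ is a demand curve.

For $x<y$ in $W$, the same formula gives
$$\varphi(x)-\varphi(y)\le\frac\kappa2\big(D(x)-D(y)\big)+\frac{y-x}\kappa.$$
This also holds on each of the two outer intervals, where $D_0$ is $1/\kappa$-Lipschitz. By addition it holds for all $x<y$. Since $D(x)-D(y)\ge\kappa(y-x)$, the right side is at most $(D(x)-D(y))/\lambda$. Thus $\psi$ is nonincreasing. It is left-continuous, with $\psi(0)=1$ and $\psi(1)=D(1)/(1-\lambda)\ge0$.

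The function $f_\varphi$ attains its maximum $\kappa(1+\varepsilon)/2$ at $x^*$. On $W$ we have $\Delta_\varphi=\frac\kappa2\min\{\varepsilon,\Delta_D\}$. Outside $W$ we have $\kappa\varepsilon/2\le\Delta_\varphi\le\kappa\le\Delta_D$. So $\Delta_\varphi\le\Delta_D$ everywhere, and
$$f_\psi(x^*)-f_\psi(x)=\frac{\Delta_D(x)-\lambda\Delta_\varphi(x)}{1-\lambda}\ge0.\qquad\square$$

**Lemma 2.3.** *Fix a strategy and an integer $1\le n_1\le n$. Let $\nu$ be the law of a uniformly chosen one of its first $n_1$ prices when the buyers are i.i.d. from $D_0$. Suppose $\nu(G_D(\varepsilon))\le1/(4+16n_1\varepsilon^2)$. Then, if the first $n_1$ buyers are i.i.d. from $\varphi$,*
$$\mathbf E\sum_{t\le n_1}\Delta_\varphi(x_t)\ge\frac{\kappa\varepsilon n_1}4.$$

*Proof.* Write $G=G_D(\varepsilon)$. At a price in $G$, the two acceptance probabilities are $a=D_0(x)\le1/2$ and $a'=\varphi(x)\in[a,(1+\varepsilon)a]$. Their relative entropy is at most $(a-a')^2/(a'(1-a'))\le2\varepsilon^2$. At other prices it is zero.

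By the chain rule, the relative entropy of the first $n_1$ rounds under $D_0$ with respect to $\varphi$ is at most $2\varepsilon^2n_1\nu(G)\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under $\varphi$, the expected fraction of prices in $G$ is therefore at most $\nu(G)+1/4\le1/2$. Now apply Lemma 2.2. $\square$

**Proposition 2.4.** *Let $n\ge16/\kappa^2$. For every strategy there is a probability measure $\nu$ with the following property. If $D$ is $\kappa$-spread, $0<\varepsilon\le\kappa/2$, and $\nu(G_D(\varepsilon))\le1/(4+16n\varepsilon^2)$, then some random reordering of an i.i.d. sample from $D$ forces regret at least $\kappa^3n\varepsilon/64$.*

*Proof.* Take $\nu$ from Lemma 2.3 with $n_1=\lfloor\lambda n/2\rfloor\ge\kappa^2n/8$. Generate $n$ buyers independently. With probability $\lambda$ a buyer is early and has a valuation drawn from $\varphi$. Otherwise the buyer is late and has a valuation drawn from $\psi$. These valuations are i.i.d. from $D$. Present the early buyers first, keeping the original order within each group.

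Condition on the number $T$ of early buyers. The sequence then consists of $T$ independent draws from $\varphi$ followed by independent draws from $\psi$. Since $x^*$ is optimal for both curves, every round contributes nonnegative expected regret against $x^*$. Chebyshev's inequality gives $\Pr(T\ge n_1)\ge1-4/(\lambda n)\ge1/2$. By Lemma 2.3, the regret is at least $\kappa\varepsilon n_1/8$. $\square$

To finish the proof of Theorem 1.1, take any strategy. Let $R\ge0$ be its worst regret over reordered samples from curves in $\mathcal D$, and set $\varepsilon=64\kappa^{-3}(R+\sqrt n)/n$.

If $\varepsilon>\kappa/2$, then $N(1)=1$ gives $V_n\le2n\le4n\varepsilon/\kappa$. Otherwise $n\ge16/\kappa^2$. Since $\kappa^3n\varepsilon/64>R$, Proposition 2.4 implies $N(\varepsilon)\le4+16n\varepsilon^2$, and so $V_n\le5n\varepsilon+2\sqrt n\le7n\varepsilon$. In both cases $V_n\le256\kappa^{-4}(R+\sqrt n)$. $\square$

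### 2.3 Particular classes

**Corollary 2.5.** *Let $I$ be an interval of positive length. For each $\theta\in I$ let $D^\theta$ be $\kappa$-spread and curved, with optimal price $\theta$ and with common constants $\kappa,c_1,c_2$. This class has $R_n=\Theta(n^{3/5})$. Moreover, for any sequence of strategies and almost every $\theta$, the worst regret over reordered samples from $D^\theta$ is not $o(n^{3/5})$.*

*Proof.* A uniform grid of spacing $\sqrt{\varepsilon/c_2}$ shows that $N(\varepsilon)=O(1+\varepsilon^{-1/2})$. Conversely, $G_{D^\theta}(\varepsilon)$ lies in the interval $U_\theta$ of radius $\sqrt{\varepsilon/c_1}$ about $\theta$. Every $\nu$ satisfies
$$\int_I\nu(U_\theta)\,d\theta\le2\sqrt{\varepsilon/c_1}.\tag{1}$$
So $N(\varepsilon)=\Omega(\varepsilon^{-1/2})$, and $V_n=\Theta(n^{3/5})$.

Now fix $\gamma>0$ and put $\varepsilon=64\kappa^{-3}\gamma n^{-2/5}$. For large $n$, Proposition 2.4 shows that regret below $\gamma n^{3/5}$ at $\theta$ requires $\nu(U_\theta)>1/(4+16n\varepsilon^2)$. By (1) and Markov's inequality, this confines $\theta$ to a set of measure $O(\gamma^{5/2})+o(1)$. By Fatou's lemma, the points that lie in these sets for all large $n$ have measure $O(\gamma^{5/2})$. Let $\gamma\to0$. $\square$

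The linear curves $D^\theta(x)=1-x/(2\theta)$ with $\theta\in[0.6,0.8]$ satisfy the hypotheses with $\kappa=0.01$, since $\Delta(x)=(x-\theta)^2/(2\theta)$.

**Corollary 2.6.** *The class of regular demand curves has $R_n=\Theta(n^{2/3})$.*

*Proof.* Rounding $x^*$ down to a multiple of $\varepsilon$ loses at most $\varepsilon$. So $N(\varepsilon)\le1+1/\varepsilon$ for every class, which gives the upper bound. For the lower bound, take
$$D^\theta(x)=\frac1{1+x+10(x-\theta)_+},\qquad\theta\in[1/3,1/2].\tag{2}$$
These curves are regular. Differentiation shows that their density is at least $1/81$ and that $\Delta(x)\ge|x-\theta|/81$. Hence they are $0.001$-spread, and averaging as in (1) gives $N(\varepsilon)=\Omega(1/\varepsilon)$. $\square$

### 2.4 General bandit problems

The argument extends beyond pricing. Let $\mathcal F$ be any nonempty class of measurable functions from an action space to $[1/4,3/4]$, each attaining its maximum. Rewards lie in $[0,1]$, and the reward functions have any joint law independent of the learner's randomness. The learner knows only that the average of their $n$ means belongs to $\mathcal F$. Define $\Delta_f$, $N$, $V_n$ and $R_n$ as before.

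**Theorem 2.7.** *For every such class, $R_n(\mathcal F)+\sqrt n=\Theta(V_n(\mathcal F))$, with absolute constants.*

*Proof.* Section 2.1 applies unchanged. For the lower bound use Bernoulli rewards, with the constant mean $1/2$ as baseline. For $\varepsilon\le1/8$ put $\lambda=1/4$, $\varphi=1/2+(\varepsilon-\Delta_f)_+$ and $\psi=(f-\lambda\varphi)/(1-\lambda)$. Both functions take values in $[0,1]$. Both are maximized wherever $f$ is, because $\Delta_\varphi=\min\{\varepsilon,\Delta_f\}\le\Delta_f$.

A play in $G_f(\varepsilon)$ contributes relative entropy at most $5\varepsilon^2$, and other plays contribute none. Lemma 2.3, Proposition 2.4 and the concluding computation now apply with different absolute constants. $\square$

## 3 Individual sequences

### 3.1 Definition of needle height

Throughout this section $n$ is sufficiently large and $L=\lceil\log n\rceil$. Write $\operatorname{osc}(F;I)=\sup_IF-\inf_IF$.

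**Definition 3.1.** A *bracket* around $\theta$ is a quadruple $p<y<z<q$ in $[0,1]$ such that
$$\theta\in[y,z],\qquad y-p\ge L(z-y),\qquad q-z\ge L(z-y).$$
For a bounded function $F$, the *tilt* of the bracket is
$$\omega=\max\{|F(z)-F(p)|,\ |F(y)-F(q)|\}.$$
The *needle height* $h(F,\theta)$ is the least $h\ge0$ such that every bracket around $\theta$ satisfies
$$\operatorname{osc}(F;[y,z])\le L\omega+h.$$

It follows directly that
$$|h(F,\theta)-h(F',\theta)|\le2(L+1)\|F-F'\|_\infty.\tag{3}$$

### 3.2 High-level description of the proof

The seller keeps a menu of $n^{o(1)}$ prices, organized in a tree of intervals. The difficulty is that a newly added price has no history. Its earlier revenue can no longer be measured, and later buyers need not resemble earlier ones. Since the hypothesis concerns only sums starting from the first buyer, she also cannot restart.

Two ideas overcome this. First, she runs a bandit algorithm whose error in estimating a price's revenue is a small fraction of her *surplus* over that price. Prices that are estimated badly are thus prices she has beaten by a wide margin.

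Second, she groups prices by estimated surplus and refines only near the leftmost and rightmost members of each group. This keeps the menu small on every input. Any interval left unrefined lies in a bracket whose tilt, measured since its parent was opened, is a small fraction of her surplus. The needle height then bounds what she failed to record inside the interval, and the surplus pays for it.

### 3.3 A bandit subroutine

**Lemma 3.2.** *Let $X$ be a set of at most $n$ actions, let $K\le n/4$ and $\Gamma\ge5$, and put*
$$Q=2\Gamma^2\log(3n^4)\sqrt{nK}.$$
*Before each round $t$, a hidden reward function $r_t:X\to[0,1]$ and a visible menu $A_t\subseteq X$ with $1\le|A_t|\le K$ are chosen. Both may depend on earlier rounds.*

*There is an algorithm that plays $x_t\in A_t$, observes $r_t(x_t)$, and forms estimates $\hat r_t(x)\ge0$ for $x\in A_t$, with the following guarantee. With probability at least $1-1/n$, for every interval $J$ of rounds and every $x$ that is on the menu throughout $J$,*
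$$\Gamma\,\Big|\sum_{t\in J}\big(\hat r_t(x)-r_t(x)\big)\Big|\ \le\ Q+\sum_{t\in J}\big(r_t(x_t)-r_t(x)\big).\tag{4}$$

The algorithm is a variant of Exp3.P, and the proof is given in Appendix A.

### 3.4 The strategy

Set
$$d=\lceil(\log n)^{1/3}\rceil,\quad m=\lceil n^{1/(2d)}\rceil,\quad\Gamma=4L^{d+1},\quad K=(m+1)(24L^2\Gamma)^d.$$
Both $\log\Gamma$ and $\log K$ are $O((\log n)^{2/3}\log\log n)$. Let $X$ be the set of multiples of $m^{-d}$ in $[0,1]$. For large $n$ we have $|X|\le n$ and $K\le n/4$. Let $Q$ be as in Lemma 3.2.

The *cells* of depth $k\le d$ are the intervals $[im^{-k},(i+1)m^{-k}]\subseteq[0,1]$. A cell of depth less than $d$ has $m$ children, and their $m+1$ endpoints are its *grid points*.

The strategy maintains a set of *open* cells of depth at most $d-1$. The root $[0,1]$ is always open, and so is the parent of any open cell. Each open cell $u$ has a starting time $s(u)$. Initially only the root is open, with starting time 0.

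Before buyer $t+1$ arrives, the strategy visits the open cells of depth at most $d-2$ from the root downward, including cells opened during this pass. At a cell $u$ it does the following.

1. Give each grid point $x$ the score
$$\hat S(x)=\max\Big\{Q,\ 2Q+\sum_{s(u)<i\le t}\big(r_i(x_i)-\hat r_i(x)\big)\Big\}.$$
2. Group the grid points by the value of $\lfloor\log(\hat S(x)/Q)/\log(1+1/\Gamma)\rfloor$.
3. In each group, mark the $L+1$ leftmost and the $L+1$ rightmost points. If the group is smaller than this, mark all of it.
4. Open every child of $u$ that has a marked endpoint. A child that was already open keeps its starting time, and a newly opened child gets starting time $t$. Close all other children of $u$, together with their descendants.

The menu $A_{t+1}$ consists of the grid points of all open cells. The price $x_{t+1}$ is chosen by the algorithm of Lemma 3.2.

**Claim 3.3.** *The menu always has at most $K$ prices.*

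*Proof.* Scores lie in $[Q,2Q+n]\subseteq[Q,nQ]$. So a cell has at most $1+2\Gamma\log n\le3\Gamma L$ groups. Each group has at most $4L$ marked points, and each marked point opens at most two children. An open cell thus has at most $24L^2\Gamma$ open children, and there are at most $(24L^2\Gamma)^d$ open cells. $\square$

### 3.5 Proof of the upper bound

Assume from now on that (4) holds. The rest of the argument is deterministic. During a visit to $u$, define the true score of a grid point by
$$S(x)=2Q+\sum_{s(u)<i\le t}\big(r_i(x_i)-r_i(x)\big).$$

**Claim 3.4.** *If $x$ and $x'$ are in the same group, then $|S(x)-S(x')|\le4S(x)/\Gamma$.*

*Proof.* The grid points of $u$ have been on the menu since time $s(u)$. By (4), $S\ge Q$ and the estimation error is at most $(S-Q)/\Gamma$. So taking the maximum with $Q$ in step 1 has no effect, and $|\hat S-S|\le S/\Gamma$. Hence
$$\frac{S(x')}{S(x)}\le\frac{(1+1/\Gamma)^2}{1-1/\Gamma}\le1+\frac4\Gamma,$$
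using $\Gamma\ge5$. The same bound holds with $x$ and $x'$ exchanged. $\square$

Fix $\theta$ and put $H=\max_{t\le n}h(F_t,\theta)$. Choose cells $u_0\supset u_1\supset\dots\supset u_d$ containing $\theta$, with $u_k$ of depth $k$. For $k<d$, let $\tau_k$ be the last buyer for whom $u_k$ was not open, or 0 if there is none. Put $\tau_d=n$. Then
$$0=\tau_0\le\tau_1\le\dots\le\tau_d=n.$$
For every buyer after $\tau_{k-1}$, the cell $u_{k-1}$ is open with starting time $\tau_{k-1}$. Both endpoints of $u_k$ are therefore on the menu for those buyers.

For $1\le k\le d$ and an endpoint $x$ of $u_k$, let
$$\sigma_k(x)=2Q+\sum_{\tau_{k-1}<i\le\tau_k}\big(r_i(x_i)-r_i(x)\big).$$
This is positive by (4). For $k<d$, let $a_k$ be the endpoint of $u_k$ with the larger value of $\sigma_k$. Let $a_d$ be the left endpoint of $u_d$. Finally put
$$\sigma=\sum_{k=1}^d\sigma_k(a_k),\qquad M_k=\operatorname{osc}(F_{\tau_k};u_k).$$
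Note that $M_0=0$.

**Claim 3.5.** *The seller's revenue is at least $F_n(\theta)-\sqrt n-2dQ+\sigma-\sum_{k=1}^{d-1}M_k$.*

*Proof.* The revenue equals
$$\sigma-2dQ+\sum_{k=1}^d\big(F_{\tau_k}(a_k)-F_{\tau_{k-1}}(a_k)\big).$$
Regrouping the last sum gives
$$F_n(a_d)+\sum_{k=1}^{d-1}\big(F_{\tau_k}(a_k)-F_{\tau_k}(a_{k+1})\big).$$
Both $a_k$ and $a_{k+1}$ lie in $u_k$, so the $k$-th term is at least $-M_k$. Every buyer who accepts $\theta$ also accepts $a_d$, so $F_n(a_d)\ge F_n(\theta)-nm^{-d}\ge F_n(\theta)-\sqrt n$. $\square$

**Claim 3.6.** *For $1\le k<d$, we have $M_k\le H+L\,(M_{k-1}+4\sigma/\Gamma+2)$.*

*Proof.* If $\tau_k=\tau_{k-1}$, then $M_k\le M_{k-1}$ and we are done. Otherwise put $t=\tau_k-1\ge\tau_{k-1}$ and write $u_k=[y,z]$. The visit to $u_{k-1}$ before buyer $t+1$ left $u_k$ closed, so neither $y$ nor $z$ was marked.

Hence $z$ has at least $L+1$ members of its group to its left, and one of them satisfies $p\le y-L(z-y)$. Likewise the group of $y$ contains a point $q\ge z+L(z-y)$. Thus $p<y<z<q$ is a bracket around $\theta$, contained in $u_{k-1}$.

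Split $F_{\tau_k}(z)-F_{\tau_k}(p)$ into three parts.

- Buyers $1,\dots,\tau_{k-1}$ contribute at most $M_{k-1}$ in absolute value.
- Buyers $\tau_{k-1}+1,\dots,t$ contribute exactly $S(p)-S(z)$. By Claim 3.4 this is at most $4S(z)/\Gamma$ in absolute value, and $S(z)\le\sigma_k(z)+1\le\sigma+1$.
- Buyer $\tau_k$ contributes at most 1 in absolute value.

The total is at most $M_{k-1}+4\sigma/\Gamma+2$ in absolute value. The same argument applies to $F_{\tau_k}(y)-F_{\tau_k}(q)$. This bounds the tilt of the bracket for $F_{\tau_k}$, and Definition 3.1 gives the claim. $\square$

By induction, $M_k\le(1+L+\dots+L^{k-1})(H+2L+4L\sigma/\Gamma)$. Since $L\ge2$ and $\Gamma=4L^{d+1}$,
$$\sum_{k=1}^{d-1}M_k\le L^d\Big(H+2L+\frac{4L\sigma}\Gamma\Big)=L^d(H+2L)+\sigma.$$
The surplus $\sigma$ cancels in Claim 3.5, so the revenue is at least
$$F_n(\theta)-\sqrt n-2dQ-L^d(H+2L).$$
The event (4) does not depend on $\theta$. The bounds on $\Gamma$ and $K$ now give Theorem 1.2. $\square$

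## 4 Orderly arrivals

### 4.1 Upper bound

**Lemma 4.1.** *We have $h(F,\theta)=0$ in each of the following cases.*

1. *$F$ is concave, or is a nonnegative multiple of $f_D$ for a regular curve $D$. Here $\theta$ is arbitrary.*
2. *$F=w\cdot f_D$, where $w\ge0$ is monotone, $D$ is curved with optimal price $\theta$, and $L^2\ge2c_2/c_1$.*

*Proof.* Fix a bracket $p<y<z<q$ with tilt $\omega$. Since $L\ge2$, it suffices to show that $\operatorname{osc}(F;[y,z])\le2\omega$.

*Case 1.* By scaling, we may take $F=f_D$ in the regular case. For $a>0$, the set $\{f_D\ge a\}=\{x:x-a/D(x)\ge0\}$ is an interval. So in either case $F$ is quasi-concave, and
$$F(z)\ge\min\{F(y),F(q)\}\ge F(y)-\omega.$$
It follows that $F\ge F(y)-\omega$ on $[y,z]$, and that $F(y)-F(p)\le2\omega$.

It remains to show that $F(x)\le F(y)+2\omega/L$ for $x\in[y,z]$. For concave $F$, extend the chord from $p$ to $y$ and use $(x-y)/(y-p)\le1/L$.

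In the regular case we may assume $D(x)>0$. The function $\Psi(s)=s-F(y)/D(s)=(F(s)-F(y))/D(s)$ is concave on $[0,x]$ and vanishes at $y$. Hence
$$\Psi(x)\le-\Psi(p)\,\frac{x-y}{y-p}\le\frac{2\omega}{L\,D(p)}.$$
Multiplying by $D(x)\le D(p)$ gives the required bound.

*Case 2.* Suppose $w$ is nondecreasing, and put $\delta=z-y$. On $[y,z]$ we have $\Delta_D\le c_2\delta^2$, whereas $\Delta_D(p)\ge c_1L^2\delta^2\ge2c_2\delta^2$. Therefore
$$\omega\ge F(z)-F(p)\ge w(z)\big(f_D(z)-f_D(p)\big)\ge w(z)c_2\delta^2.$$
For $x\in[y,z]$, both factors of $F(x)$ are at least their values at $p$. So $F(x)\ge F(p)\ge F(z)-\omega$. In the other direction,
$$F(x)\le w(z)f_D(\theta)\le F(z)+w(z)c_2\delta^2\le F(z)+\omega.$$
If $w$ is nonincreasing, use $y$ and $q$ in place of $z$ and $p$. $\square$

Combining the lemma with (3) gives a statement about individual sequences. If every $F_t$ is within $H$, in supremum norm, of a function covered by the lemma at $\theta$, then the regret against $\theta$ is at most $n^{o(1)}(\sqrt n+H)$ on the event of Theorem 1.2. The seller need not know $H$.

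*Proof of Theorem 1.3.* Let $x^*$ be an optimal price for $\bar D_n$. We have $\mathbf EF_t=t\,f_{\bar D_t}$. In case 1, Lemma 4.1 gives $h(\mathbf EF_t,x^*)=0$.

In case 2, the function $w=t\bar D_t/\bar D_n$ is monotone and at most $n$ on the interval where $\bar D_n>0$. Extend it monotonically to $[0,1]$. Then $\mathbf EF_t=w\cdot f_{\bar D_n}$, so $h(\mathbf EF_t,x^*)=0$ once $n$ is large.

Next we bound the fluctuations. For $1\le i\le t\le n$, let $b_{t,i}$ be the largest $x$ with $t\bar D_t(x)\ge i$. Apply Hoeffding's inequality to the numbers of the first $t$ valuations in $[b_{t,i},1]$ and in $(b_{t,i},1]$. With probability at least $1-1/n$, all these counts are within $\sqrt{2n\log n}$ of their means. By monotonicity between consecutive points $b_{t,i}$,
$$\max_t\|F_t-\mathbf EF_t\|_\infty\le\xi:=1+\sqrt{2n\log n}.$$

On this event, (3) gives $h(F_t,x^*)\le2(L+1)\xi$ for all $t$, and $\max_xF_n(x)\le F_n(x^*)+2\xi$. Apply Theorem 1.2 with $\theta=x^*$. The two failure events add at most 2 to the expected regret. $\square$

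To verify the statement about trends, suppose the buyers decrease in the hazard-rate order. This means that $D_s(x)D_{s'}(y)\le D_s(y)D_{s'}(x)$ whenever $s<s'$ and $x<y$. Summing over $s\le t<s'$ shows that $\bar D_t/\bar D_n$ is nondecreasing. The opposite trend makes it nonincreasing.

### 4.2 Lower bounds

The exponent $1/2$ in Theorem 1.3 is optimal, even for i.i.d. buyers [17, 20]. We show that monotonicity in case 2 cannot be relaxed to a single turning point, and that the linear dependence on $H$ is necessary for $H\le n^{2/3}$.

**Proposition 4.2.** *For every strategy and all large $n$, there are independent buyers that force regret $\Omega(n^{3/5})$ and have the following properties. The curve $\bar D_n$ equals $1-x/(2\theta)$ for some $\theta\in[0.6,0.8]$. Each ratio $\bar D_t/\bar D_n$ is nonincreasing on $[0,\theta]$ and nondecreasing on $[\theta,1]$.*

*Proof.* Apply the construction of Section 2.2 to $D(x)=1-x/(2\theta)$ with $\kappa=0.01$, but let $D_0(x)=\kappa/(2x)$ on all of $[\kappa,1]$. Lemmas 2.2 and 2.3 still hold. The only new check is $\psi(1)\ge0$, which follows from $D(1)\ge1/6$.

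Put $n_1=\lfloor\lambda n/2\rfloor$ and $\varepsilon=\gamma n^{-2/5}$. For a small constant $\gamma$, inequality (1) supplies a $\theta$ to which Lemma 2.3 applies. Draw the first $n_1$ buyers from $\varphi$ and the rest from $(nD-n_1\varphi)/(n-n_1)$. The latter curve is a mixture of $\varphi$ and $\psi$, so $\theta$ is optimal for it. Then $\bar D_n=D$, and the regret is at least $\kappa\varepsilon n_1/4=\Omega(n^{3/5})$.

Each $\bar D_t$ is a mixture of $\varphi$ and $D$, so it remains to examine $\varphi/D$. On $[0,\kappa]$ this ratio is $(1-x/(2\kappa))/(1-x/(2\theta))$, which is decreasing. On $[\kappa,1]$ it equals
$$\frac\kappa2\cdot\frac{1+(\varepsilon-\Delta_D(x))_+}{f_D(\theta)-\Delta_D(x)}.$$
Since $f_D(\theta)<1$, this is an increasing function of $\Delta_D(x)=(x-\theta)^2/(2\theta)$. $\square$

**Proposition 4.3.** *Let $H\le n^{2/3}$ exceed a sufficiently large constant. For every strategy there are independent buyers that force regret $\Omega(H)$, and for which every $\mathbf EF_t$ is within $H$ of a concave function.*

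*Proof.* Put $n_1=\lfloor H^{3/2}\rfloor$ and $\varepsilon=\gamma n_1^{-1/3}$. By averaging, some curve $D$ in the family (2) has $\nu(G_D(\varepsilon))=O(\varepsilon)$. Lemma 2.3 therefore applies when $\gamma$ is a small constant.

Draw the first $n_1$ buyers from the corresponding $\varphi$, and give the others valuation 0. The regret is $\Omega(n_1\varepsilon)=\Omega(H)$. Each $\mathbf EF_t$ is within $n_1\varepsilon\le H$ of the concave function $\min\{t,n_1\}f_{D_0}$. $\square$

## A Proof of Lemma 3.2

Put $\beta=(nK)^{-1/2}$ and $\ell=\log(3n^4)$. Then $\beta K\le1/2$.

**The algorithm.** Keep a weight, initially 1, for each pair $(x,s)\in X\times\{1,\dots,n\}$. The pair is *awake* in round $t$ if $s\le t$ and $x\in A_t$. Let $q_t(x)$ be the fraction of the awake weight that belongs to $x$. Draw $x_t$ from
$$\pi_t(x)=(1-\beta|A_t|)\,q_t(x)+\beta,\qquad x\in A_t.$$
For $x\in A_t$ set
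$$\hat r_t(x)=\frac{r_t(x)\mathbf 1\{x_t=x\}}{\pi_t(x)},\qquad g_t(x)=\hat r_t(x)+\frac\beta{\pi_t(x)}.$$
Multiply the weight of each awake pair $(x,s)$ by $e^{\beta g_t(x)/2}/Z_t$, where $Z_t=\sum_xq_t(x)e^{\beta g_t(x)/2}$. Leave the other weights unchanged.

**An upper bound on $\sum g_t$.** The total weight is conserved and equals $n|X|\le e^\ell$. Let $J$ begin at round $s$, and let $x$ be on the menu throughout $J$. The weight of $(x,s)$ at the end of $J$ is at most $e^\ell$, so
$$\sum_{t\in J}g_t(x)\le\frac{2\ell}\beta+\frac2\beta\sum_{t\in J}\log Z_t.\tag{5}$$

We have $\beta g_t/2\le1$ and $q_t\le(1+2\beta K)\pi_t\le2\pi_t$. Also
$$\sum_x\pi_t(x)g_t(x)\le r_t(x_t)+\beta K,\qquad\sum_x\pi_t(x)g_t(x)^2\le\frac2{\pi_t(x_t)}+2.$$
Using $e^a\le1+a+a^2$ for $|a|\le1$, we obtain
$$\frac2\beta\log Z_t\le\sum_xq_t(x)g_t(x)+\frac\beta2\sum_xq_t(x)g_t(x)^2\le r_t(x_t)+6\beta K+\frac{2\beta}{\pi_t(x_t)}.$$

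The variable $Y_t=\beta/\pi_t(x_t)$ lies in $[0,1]$ and has conditional mean at most $\beta K$. So $e^{Y_t}\le1+2Y_t$ has conditional mean at most $e^{2\beta K}$. By Markov's inequality, $\sum_{t\le n}Y_t\le2\beta Kn+\ell$ except with probability $e^{-\ell}$. On this event, (5) gives
$$\sum_{t\in J}g_t(x)\le\sum_{t\in J}r_t(x_t)+10\beta Kn+\frac{4\ell}\beta.\tag{6}$$

**A lower bound on $\sum g_t$.** Fix $x$ and $J$. Summing over the rounds of $J$ in which $x$ is on the menu, let
$$U=\sum\big(\hat r_t(x)-r_t(x)\big),\qquad P=\sum\frac1{\pi_t(x)}.$$
Each term of $U$ has conditional mean zero, conditional variance at most $1/\pi_t(x)$, and absolute value at most $1/\beta$. Put $\mu=\beta/(\Gamma+1)$. The same exponential inequality shows that $\mathbf E\exp(\pm\mu U-\mu^2P)\le1$. Hence $|U|\le\mu P+\ell/\mu$ except with probability $2e^{-\ell}$.

When this bound holds and $x$ is on the menu throughout $J$,
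$$\sum_{t\in J}g_t(x)=\sum_{t\in J}r_t(x)+U+\beta P\ \ge\ \sum_{t\in J}r_t(x)+\Gamma|U|-\frac{(\Gamma+1)^2\ell}\beta.\tag{7}$$

There are at most $n^3$ pairs $(x,J)$, so the total failure probability is at most $(2n^3+1)e^{-\ell}\le1/n$. Comparing (6) and (7),
$$\Gamma|U|\le\sum_{t\in J}\big(r_t(x_t)-r_t(x)\big)+\big(14+(\Gamma+1)^2\big)\ell\sqrt{nK}.$$
Since $14+(\Gamma+1)^2\le2\Gamma^2$ for $\Gamma\ge5$, this proves (4). $\square$
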